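\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Elementary Proofs for Topological Treatment Effects:\\ Confidence Bands and Sharp Silhouette Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give simpler proofs of the confidence-band and stability theorems of \citet{sd}. Multiplier bands for the average and the conditional average topological treatment effect are obtained from one argument, under the original hypotheses. Its stochastic estimates are second-moment computations at one or two filtration scales, and it uses no covering numbers, maximal inequalities, or uniform laws of large numbers. Stability of the power-weighted silhouette follows by moving one bar at a time and taking one derivative. This lowers the Wasserstein Lipschitz constant from $1+2r$ to $(r+1)^2/(4r)$, which is optimal for every $r\geq1$. The conformal guarantee for individual effects is included for completeness, with a known short proof.
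\end{abstract}

\section{Introduction}
\label{sec:intro}

When the outcome of a study is an image, a network, or a point cloud, a treatment may act on its shape. The power-weighted persistence silhouette of \citet{chazal} records that shape as a curve indexed by filtration scale, so that treatment effects become differences of curves. \citet{kim-lee} introduced the mean difference, the topological average treatment effect (TATE). \citet{sd} added inference for its conditional version (CTATE) and prediction of the individual difference (ITTE).

That paper announces three results and does not single out one as its main theorem. Two have substantive proofs of their own: the validity of multiplier confidence bands (their Theorem~4 and Corollary~6), and a diagram-independent stability bound for silhouettes (their Theorem~11). We simplify both proofs and keep the full strength of both results. The third, conformal coverage of the ITTE (their Theorem~7), is an application of existing conformal theory.

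For mean effects, functional limits of the augmented inverse-probability-weighted (AIPW) estimator appear in \citet[Theorem~12]{testa} and \citet[Theorem~5.2]{kim-lee}. Both combine pointwise conditions with continuity conditions on the curves. They concern the marginal effect, and the test in \citet[Corollary~5.4]{kim-lee} assumes that the multiplier bootstrap is valid. \citet{sd} prove this validity. They bound the cross-fitting remainder by a localized entropy maximal inequality, establish uniform covariance convergence by two uniform laws of large numbers, and then revisit these steps for the CTATE.

Our observation is that the remainder needs no quantitative uniform bound. It is tight for the same reason as the leading term, namely that variances of independent increments add. A tight sequence that vanishes pointwise vanishes uniformly, so the scalar sample-splitting argument (\citealp{dml}; \citealp[Lemma~1]{kennedy}) suffices. Covariances likewise need to converge only pointwise. The tightness criterion is a special case of Kolmogorov's (\citealp[Theorem~12.3]{billingsley}; see also \citealp{hahn}), and \citet{sd} already apply a fourth-moment version to their oracle and multiplier processes. We prove the case needed here in a few lines. By targeting the best linear predictor, as \citet{semenova} do, we treat the TATE and CTATE together.

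For stability, \citet[Theorem~5.3]{kim-lee} bound the change in the silhouette of exponent $r$ by a multiple of the Wasserstein distance $W_1$. Their constant depends on the bar lengths when $r>1$. \citet{sd} refine the argument to obtain $1+2r$. They move all bars at once, split the difference into three sums, and normalize by the heavier diagram. We move a single bar, so that the rest of the diagram enters through only two numbers. One derivative then gives
\[
 \|\Phi_r(D)-\Phi_r(D')\|_\infty\leq\frac{(r+1)^2}{4r}\,W_1(D,D'),
\]
and the same derivative shows that the constant is optimal. We know of no earlier appearance of this constant.

Section~\ref{sec:setup} fixes notation. Sections~\ref{sec:confidence}, \ref{sec:conformal}, and~\ref{sec:stability} state the results on confidence, prediction, and stability, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains all proofs, none of which uses a result of \citet{sd}. Appendix~\ref{app:scope} matches our statements with theirs.

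\section{Setting and targets}
\label{sec:setup}

Throughout, $T$ is a nondegenerate compact interval, $C(T)$ carries the supremum norm, $r\geq1$, and the error levels $\alpha,\alpha_0,\alpha_1$ lie in $(0,1)$. The letter $C$ alone denotes a deterministic constant that does not depend on $n$.

\subsection{Data and causal conditions}

The units $(X_i,A_i,Y_i^0,Y_i^1)$ are i.i.d.\ in a standard Borel space, with $A_i\in\{0,1\}$. We observe $(X_i,A_i,Y_i^{A_i})$ for $i\leq n$. Put $e_a(x)=P(A=a\mid X=x)$. We assume that $(Y^0,Y^1)\perp A\mid X$ and that $0<e_1(X)<1$ almost surely.

\subsection{Silhouettes and the diagram distance}

A persistence diagram $D$ is a finite multiset of bars $(m_j-h_j,m_j+h_j)$, which we describe by their midpoints $m_j$ and half-lengths $h_j$. Its silhouette is
\begin{equation}\label{eq:silhouette}
 \Phi_r(D)(t)=\frac{\sum_jh_j^r\lambda_j(t)}{\sum_jh_j^r},
 \qquad \lambda_j(t)=(h_j-|t-m_j|)_+,
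\end{equation}
with $0/0=0$. It is nonnegative and $1$-Lipschitz in $t$. Bars with $h_j=0$ are the diagonal points, and adding them does not affect \eqref{eq:silhouette}. Since $\max\{|x-y|,|x+y|\}=|x|+|y|$, the $1$-Wasserstein distance with $\ell^\infty$ cost on birth--death pairs is
\begin{equation}\label{eq:w1}
 W_1(D,D')=\inf\sum_j\bigl(|m_j-m_j'|+|h_j-h_j'|\bigr).
\end{equation}
The infimum is over all listings of the two diagrams, padded to a common length with diagonal points.

A fixed measurable rule assigns a diagram to each outcome. We write $\phi^a\in C(T)$ for the silhouette of $Y^a$, and $\phi=\phi^A$ for the observed curve.

\subsection{Effects and cross-fitted scores}

The ITTE, CTATE, and TATE are
\[
 \delta=\phi^1-\phi^0,\qquad
 \tau(t,x)=\mu_1(t,x)-\mu_0(t,x),\qquad
 \psi(t)=E\tau(t,X).
\]
Here $\mu_a(t,x)=E\{\phi^a(t)\mid X=x\}$ is computed from a regular conditional law, so it inherits the bounds and Lipschitz constant of $\phi^a$. The AIPW score is
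\[
 \rho=\rho^1-\rho^0,\qquad
 \rho^a(t)=\mu_a(t,X)+\frac{\mathbf 1\{A=a\}}{e_a(X)}\{\phi(t)-\mu_a(t,X)\}.
\]
The causal conditions give $E\{\phi(t)\mid X,A=a\}=\mu_a(t,X)$, and hence $E\{\rho(t)\mid X\}=\tau(t,X)$.

Split the sample into folds $I_1,\ldots,I_K$. Let $\widehat e_{1,k}$, $\widehat e_{0,k}=1-\widehat e_{1,k}$, and $\widehat\mu_{a,k}$ be jointly measurable fits computed without fold $k$. For $i\in I_k$, the curve $\widehat\rho_i$ is the score $\rho_i$ with these fits substituted.

\section{Simultaneous bands for mean effects}
\label{sec:confidence}

\subsection{Pointwise limits and supremum calibration}

One lemma supplies the passage from fixed scales to the whole interval.

\begin{lemma}[Pointwise limits suffice]\label{lem:pointwise}
Let $Z_n:T\to\mathbb R^J$ be random curves with Lipschitz paths such that
\begin{equation}\label{eq:increment}
 E|Z_n(s)-Z_n(t)|^2\leq C|s-t|^2\qquad\text{for all }n,s,t.
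\end{equation}
If the finite-dimensional distributions of $Z_n$ converge on a dense subset of $T$, then $Z_n$ converges weakly in $C(T)^J$. In particular, if $Z_n(t)=o_p(1)$ for each $t$, then $\|Z_n\|_\infty=o_p(1)$.
\end{lemma}

The main example is $n^{-1/2}$ times a sum of at most $n$ independent, centered, $L$-Lipschitz curves. Variances add, so \eqref{eq:increment} holds with $C=L^2$. By the tower property, the independence and centering may be conditional.

We write $\Rightarrow$ for weak convergence. We write $\Rightarrow_p$ when the conditional law given the data converges weakly, in probability. The next statement is the standard step from such limits to coverage.

\begin{proposition}[Supremum calibration]\label{prop:calibration}
Let $\theta\in C(T)$ and a positive $\sigma\in C(T)$ be fixed. Suppose that curves $\widehat\theta,\widehat s$, a possibly random rate $v_n>0$, and a bootstrap process $M_n^\#$ satisfy, in $C(T)$,
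\[
 (\widehat\theta-\theta)/v_n\Rightarrow G,\qquad
 \|\widehat s/v_n-\sigma\|_\infty=o_p(1),\qquad
 M_n^\#\Rightarrow_pG/\sigma.
\]
Suppose also that
\begin{enumerate}[label=\textup{(Q)}]
\item the distribution function of $\|G/\sigma\|_\infty$ is continuous and strictly increasing near its $(1-\alpha)$ quantile.
\end{enumerate}
Let $\widehat c$ be the conditional $(1-\alpha)$ quantile of $\|M_n^\#\|_\infty$. Then $\widehat\theta\pm\widehat c\,\widehat s$ contains $\theta$ on all of $T$ with probability tending to $1-\alpha$, and its maximal width is $O_p(v_n)$.
\end{proposition}

\subsection{TATE and CTATE in one theorem}

The following hypotheses are those of \citet{sd}, without their requirement that the fold proportions have positive limits.

\begin{enumerate}[label=(S\arabic*)]
\item The curves $\phi^a$ are $1$-Lipschitz with $0\leq\phi^a\leq C$, and $e_1(X)\in[\epsilon,1-\epsilon]$ almost surely for some $\epsilon>0$.
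\item The number $K$ is fixed and the partition is independent of the data. Each $\widehat e_{1,k}$ takes values in $[\epsilon,1-\epsilon]$, and each $\widehat\mu_{a,k}(\cdot,x)$ is $C$-Lipschitz and bounded in absolute value by $C$.
\item For each $k$, the errors
\[
 p_k=\|\widehat e_{1,k}-e_1\|_{L^2(P_X)},\qquad
 \ell_k=\sum_{a=0}^1\sup_{t\in T}\|\widehat\mu_{a,k}(t,\cdot)-\mu_a(t,\cdot)\|_{L^2(P_X)}
\]
satisfy $p_k+\ell_k=o_p(1)$ and $p_k\ell_k=o_p(n^{-1/2})$.
\item The basis $b(X)\in\mathbb R^J$ is fixed, bounded, and contains an intercept, and the matrix $\Sigma=E\{b(X)b(X)^\top\}$ is positive definite.
\end{enumerate}

Fix a covariate value $x$. With $b_i=b(X_i)$ and $\Sigma_n=n^{-1}\sum_ib_ib_i^\top$, define the curves
\begin{align*}
 \beta&=\Sigma^{-1}E\{b(X)\tau(\cdot,X)\},&
 \widehat\beta&=\Sigma_n^{-1}n^{-1}\textstyle\sum_ib_i\widehat\rho_i,\\
 \theta&=b(x)^\top\beta,&
 \widehat\theta&=b(x)^\top\widehat\beta,\\
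 \zeta_i&=b(x)^\top\Sigma^{-1}b_i\,(\rho_i-b_i^\top\beta),&
 \widehat\zeta_i&=b(x)^\top\Sigma_n^{-1}b_i\,(\widehat\rho_i-b_i^\top\widehat\beta),\\
 \sigma^2&=E\zeta_1^2,&
 \widehat\sigma^2&=n^{-1}\textstyle\sum_i\widehat\zeta_i^{\,2}.
\end{align*}
The multiplier process is $G_n^\#=n^{-1/2}\sum_ig_i\widehat\zeta_i$, where the $g_i$ are i.i.d.\ standard Gaussian and independent of the data. If $\Sigma_n$ is singular, set the curves in the right-hand column to zero. Whenever an estimated standard error vanishes somewhere on $T$, the band is the whole real line.

\begin{theorem}[Cross-fitted multiplier bands]\label{thm:bands}
Under \textup{(S1)--(S4)} there is a centered Gaussian element $G$ of $C(T)$ such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|\sqrt n(\widehat\theta-\theta)-n^{-1/2}\sum_i\zeta_i\|_\infty=o_p(1)$;
\item $n^{-1/2}\sum_i\zeta_i\Rightarrow G$;
\item $G_n^\#\Rightarrow_pG$;
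\item $\|\widehat\sigma-\sigma\|_\infty=o_p(1)$.
\end{enumerate}
Suppose further that $\inf_T\sigma>0$ and \textup{(Q)} holds, and let $\widehat c$ be the conditional $(1-\alpha)$ quantile of $\|G_n^\#/\widehat\sigma\|_\infty$. Then the band $\widehat\theta\pm\widehat c\,\widehat\sigma/\sqrt n$ contains $\theta$ on all of $T$ with probability tending to $1-\alpha$, and its maximal width is $O_p(n^{-1/2})$.
\end{theorem}

\begin{corollary}[TATE and fixed-covariate CTATE]\label{cor:targets}
Theorem~\ref{thm:bands} holds with $\theta=\psi$ when $b\equiv1$. It holds with $\theta=\tau(\cdot,x)$ when there is a curve $\beta_0$ such that $\tau(\cdot,z)=b(z)^\top\beta_0$ for $P_X$-almost every $z$ and for $z=x$. The resulting bands are the TATE band and the least-squares CTATE band of \citet{sd}.
\end{corollary}

The results of this section are proved in Appendix~\ref{app:bands}.

\section{Prediction bands for the individual effect}
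\label{sec:conformal}

This section claims no novelty. The construction combines functional conformal scores \citep{diquigiovanni}, weighted calibration \citep{tibshirani}, and the counterfactual intervals and total-variation correction of \citet{lei-candes}. The proof we give is the change-of-measure argument of \citet{harrison}.

Take a training sample, a calibration sample, and a new unit, all independent. Condition on the training sample and on the number of calibration units in each arm. The arm-$a$ calibration pairs are then i.i.d.\ with law $P_a=\mathcal L(X,\phi\mid A=a)$. By the causal conditions and Bayes' rule, the new pair $(X,\phi^a)$ has density $w_a(x)=P(A=a)/e_a(x)$ with respect to $P_a$.

The training sample supplies jointly measurable centers $\widehat\mu_a(\cdot,x)\in C(T)$, positive scales $\widehat s_a(\cdot,x)\in C(T)$, and positive $P_a$-integrable weights $\widehat w_a(x)$. Only ratios of weights are used, so we normalize to $E_{P_a}\widehat w_a=1$. The score of a pair $(x,\phi)$ is $\|\{\phi-\widehat\mu_a(\cdot,x)\}/\widehat s_a(\cdot,x)\|_\infty$. Place mass $\widehat w_a(X_i)$ at each arm-$a$ calibration score and mass $\widehat w_a(x)$ at $+\infty$. Let $\widehat q_a(x)$ be the $(1-\alpha_a)$ quantile of this measure after normalization.

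\begin{theorem}[Marginal ITTE coverage]\label{thm:conformal}
Put $\Delta_a=\frac12E_{P_a}|w_a-\widehat w_a|$, which is zero for the true weights. At the new covariate, the band $\widehat\mu_a\pm\widehat q_a\widehat s_a$ contains $\phi^a$ on all of $T$ with probability at least $1-\alpha_a-\Delta_a$. The band
\[
 \widehat\mu_1-\widehat\mu_0\pm(\widehat q_1\widehat s_1+\widehat q_0\widehat s_0)
\]
contains $\delta$ on all of $T$ with probability at least $1-\alpha_0-\alpha_1-\Delta_0-\Delta_1$.
\end{theorem}

See Appendix~\ref{app:conformal} for the proof.

\section{Silhouette stability and diagram approximation}
\label{sec:stability}

\begin{theorem}[Sharp stability of the power silhouette]\label{thm:stability}
For every $r\geq1$ and all finite, possibly empty, diagrams $D$ and $D'$,
\[
 \|\Phi_r(D)-\Phi_r(D')\|_\infty\leq\kappa_rW_1(D,D'),\qquad \kappa_r=\frac{(r+1)^2}{4r}.
\]
The norm may be taken over $\mathbb R$ or over $T$. In neither case can $\kappa_r$ be lowered.
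\end{theorem}

Since $1\leq\kappa_r\leq r$, this implies the bound with constant $1+2r$. The constant falls from $3$ to $1$ at $r=1$. It falls from $7$ to $4/3$ at $r=3$, the exponent of the clinical application in \citet{sd}. The allowance for diagram error in a prediction band shrinks by the same factor.

\begin{corollary}[Bands from approximate diagrams]\label{cor:inflation}
Let $D^a$ be the new unit's arm-$a$ diagram and $\widehat D^a$ an approximation with $P\{W_1(D^a,\widehat D^a)>\varepsilon_a\}\leq\gamma_a$. If a band contains $\Phi_r(\widehat D^a)$ with probability at least $1-\alpha_a$, then after widening by $\kappa_r\varepsilon_a$ on each side it contains $\phi^a$ with probability at least $1-\alpha_a-\gamma_a$. The difference of the two widened bands contains $\delta$ with probability at least $1-\alpha_0-\alpha_1-\gamma_0-\gamma_1$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:stability}.

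\section{Conclusion}
\label{sec:conclusion}

Both simplifications reduce a problem about curves to one about numbers. For the confidence bands, the Lipschitz property makes the leading term, the centered remainder, and the multiplier process tight, which leaves only fixed-scale calculations. For stability, the matching cost is an $\ell^1$ distance in midpoints and half-lengths, which leaves only a function of one variable. The statistical scope is that of \citet{sd}: the CTATE band concerns one covariate value in a correctly specified model, and ITTE coverage is marginal.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{The mean-effect bands}
\label{app:bands}

\begin{proof}[Proof of Lemma~\ref{lem:pointwise}]
Lipschitz paths are absolutely continuous. Fatou's lemma, applied to difference quotients, turns \eqref{eq:increment} into $E\int_T|Z_n'|^2\leq C|T|$. By Cauchy--Schwarz,
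\[
 |Z_n(s)-Z_n(t)|^2\leq|s-t|\int_T|Z_n'|^2.
\]
So the $\frac12$-H\"older constant of $Z_n$ is bounded in probability, as is its value at any one point of the dense set. By Arzel\`a--Ascoli the sequence is tight. All its weak limit points have the same finite-dimensional distributions on a dense set and therefore coincide. Prokhorov's theorem gives convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:calibration}]
Let $F$ be the distribution function in (Q) and $c$ its $(1-\alpha)$ quantile. For small $\eta>0$, the conditional distribution function of $\|M_n^\#\|_\infty$ at $c\pm\eta$ tends in probability to $F(c\pm\eta)$, and $F(c-\eta)<1-\alpha<F(c+\eta)$. Hence $\widehat c\to c$ in probability. By Slutsky's lemma,
\[
 \|(\widehat\theta-\theta)/\widehat s\|_\infty-\widehat c\Rightarrow\|G/\sigma\|_\infty-c,
\]
so the coverage tends to $F(c)=1-\alpha$. With probability tending to one the maximal width is $2\widehat c\,\|\widehat s\|_\infty$, which is $O_p(v_n)$.
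\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bands}]
Call a random curve \emph{regular} if it is bounded and Lipschitz with a deterministic constant that does not depend on $n$. By their formulas, $\rho_i$, $\widehat\rho_i$, $\beta$, and $\zeta_i$ are regular. So are $\widehat\beta$ and $\widehat\zeta_i$ on the event $\Omega_n$ that $\Sigma_n$ is invertible with $\|\Sigma_n^{-1}\|\leq2\|\Sigma^{-1}\|$. Since $\Sigma_n\to\Sigma$ in probability, $P(\Omega_n)\to1$. We apply Lemma~\ref{lem:pointwise} to each of the three processes in turn.

\medskip\noindent\emph{The remainder.}
Put $f_i=\widehat\rho_i-\rho_i$. Let $E_k$ denote expectation given the partition and the $k$th fits. Under this conditioning the units in $I_k$ remain i.i.d. For such a unit, with indices suppressed,
\[
 \widehat\rho^{\,a}-\rho^a
 =\Bigl(1-\frac{\mathbf 1\{A=a\}}{\widehat e_a}\Bigr)(\widehat\mu_a-\mu_a)
 +\mathbf 1\{A=a\}\Bigl(\frac1{\widehat e_a}-\frac1{e_a}\Bigr)(\phi-\mu_a).
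\]
Given also $X$, this has mean $(\widehat e_a-e_a)(\widehat\mu_a-\mu_a)/\widehat e_a$. Boundedness and Cauchy--Schwarz therefore give, for $i\in I_k$,
\begin{equation}\label{eq:moments}
 E_kf_i(t)^2\leq C(p_k+\ell_k)^2,\qquad
 \|E_k(b_if_i)\|_\infty\leq Cp_k\ell_k=o_p(n^{-1/2}).
\end{equation}
As $p_k+\ell_k$ is bounded and $o_p(1)$, we have $E(p_k+\ell_k)^2\to0$. The process
\[
 n^{-1/2}\sum_{i\in I_k}\{b_if_i-E_k(b_if_i)\}
\]
has regular summands that are conditionally independent and centered. It thus satisfies \eqref{eq:increment}, and by \eqref{eq:moments} its second moment at each $t$ tends to zero. By the lemma it is uniformly $o_p(1)$. Restoring the means and summing over the $K$ folds, we obtain
\begin{equation}\label{eq:remainder}
 \|R_n\|_\infty=o_p(1),\qquad R_n=n^{-1/2}\sum_ib_if_i.
\end{equation}

\medskip\noindent\emph{The leading term.}
The summands of $V_n=n^{-1/2}\sum_ib_i(\rho_i-b_i^\top\beta)$ are i.i.d.\ and regular, and they are centered by the definition of $\beta$. The multivariate central limit theorem and the lemma give $V_n\Rightarrow V$ for a centered Gaussian $V$. On $\Omega_n$,
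\[
 \sqrt n(\widehat\beta-\beta)=\Sigma_n^{-1}(V_n+R_n)=\Sigma^{-1}V_n+o_p(1)
\]
uniformly on $T$. Multiplying by $b(x)^\top$ proves (i) and (ii), with $G=b(x)^\top\Sigma^{-1}V$.

\medskip\noindent\emph{The multiplier process.}
Fix $t$. On $\Omega_n$,
\[
 |\widehat\zeta_i(t)-\zeta_i(t)|\leq C\bigl\{|f_i(t)|+|\widehat\beta(t)-\beta(t)|+\|\Sigma_n^{-1}-\Sigma^{-1}\|\bigr\}.
\]
The average over $i$ of the right side is $o_p(1)$, by \eqref{eq:moments} and the previous step. Since $\zeta_i$ and $\widehat\zeta_i$ are bounded on $\Omega_n$, the ordinary law of large numbers gives, for each fixed $s$ and $t$,
\begin{equation}\label{eq:covariance}
 n^{-1}\sum_i\widehat\zeta_i(s)\widehat\zeta_i(t)\longrightarrow E\zeta_1(s)\zeta_1(t)=EG(s)G(t)
 \quad\text{in probability}.
\end{equation}
Taking $s=t$ shows that $\mathbf 1_{\Omega_n}(\widehat\sigma-\sigma)$ vanishes pointwise in probability. This curve is regular by the triangle inequality in $L^2$, so the lemma gives (iv).

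Every subsequence has a further subsequence along which, almost surely, $\Omega_n$ eventually holds and \eqref{eq:covariance} holds for all rational $s,t\in T$. Fix such a realization of the data. Then $G_n^\#$ is a centered Gaussian process with Lipschitz paths, whose covariance is the left side of \eqref{eq:covariance}. It satisfies \eqref{eq:increment} because the $\widehat\zeta_i$ are regular. By the lemma it converges weakly to $G$ along the further subsequence. This proves (iii).

The coverage and width statements follow from Proposition~\ref{prop:calibration}, with $v_n=n^{-1/2}$, $\widehat s=\widehat\sigma/\sqrt n$, and $M_n^\#=G_n^\#/\widehat\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:targets}]
If $b\equiv1$, then $\theta=\psi$, $\widehat\theta=n^{-1}\sum_i\widehat\rho_i$, and $\widehat\zeta_i=\widehat\rho_i-\widehat\theta$. This is the usual TATE construction. Under correct specification $\beta=\beta_0$, so $\theta=\tau(\cdot,x)$.

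\citet{sd} write their CTATE band in terms of the weights $a_i=n^{-1}b(x)^\top\Sigma_n^{-1}b_i$ and the residuals $\widehat r_i=\widehat\rho_i-b_i^\top\widehat\beta$. Since $\sum_ia_i\widehat\rho_i=\widehat\theta$ and $a_i\widehat r_i=\widehat\zeta_i/n$, it is the band above. Their intermediate conditions (C1)--(C4) are not needed here, but can be read off as well. The identity $\sum_ia_ib_i=b(x)$ shows that the weights sum to one and that the smoothing bias is zero. Also $\max_i|a_i|=O_p(n^{-1})$, and $n\sum_ia_i^2\to b(x)^\top\Sigma^{-1}b(x)>0$ in probability. The first-stage error $\sum_ia_if_i$ is uniformly $o_p(n^{-1/2})$ by \eqref{eq:remainder}. The remaining limits are rescalings of (i)--(iv).
\end{proof}

\subsection{Weighted prediction}
\label{app:conformal}

\begin{proof}[Proof of Theorem~\ref{thm:conformal}]
Fix an arm and drop its index. Number the calibration pairs $1,\ldots,N$ and the new pair $0$. Write $S_i$ for their scores, $\omega_i=\widehat w(X_i)$ for their weights, and
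\[
 B_j=\Bigl\{\sum_{i=0}^N\omega_i\mathbf 1\{S_i\geq S_j\}\leq\alpha\sum_{i=0}^N\omega_i\Bigr\}.
\]
If the band misses, then $S_0>\widehat q(X_0)$. A fraction at least $1-\alpha$ of the total weight then lies strictly below $S_0$, so $B_0$ occurs. Among the indices $j$ for which $B_j$ occurs, if there are any, take one with the smallest score. Its defining inequality gives $\sum_j\omega_j\mathbf 1_{B_j}\leq\alpha\sum_i\omega_i$.

Let $E^*$ denote expectation when all $N+1$ pairs are i.i.d.\ from $P_a$. Symmetry yields $E^*(\omega_0\mathbf 1_{B_0})\leq\alpha$. Under the actual law,
\[
 P(B_0)=E^*\{w(X_0)\mathbf 1_{B_0}\}\leq\alpha+E_{P_a}(w-\widehat w)_+=\alpha+\Delta,
\]
because $w$ and $\widehat w$ both have mean one. If both arm bands cover, their difference contains $\delta$. A union bound finishes the proof.
\end{proof}

\subsection{Stability, one bar at a time}
\label{app:stability}

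\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Fix $t$. By \eqref{eq:w1} and the triangle inequality, it suffices to show that \eqref{eq:silhouette} is $\kappa_r$-Lipschitz in each coordinate $m_j\in\mathbb R$ and $h_j\geq0$ separately.

Single out one bar, with midpoint $m$, half-length $h$, and tent value $\lambda\in[0,h]$. Let $u^r$ be the sum of $h_j^r$ over the other bars, and let $y$ be their silhouette at $t$. None of them has half-length above $u$, so $y\in[0,u]$. If $u=0$, the silhouette equals $\lambda$, which is $1$-Lipschitz in $m$ and in $h$. Otherwise it equals
\[
 p\lambda+qy,\qquad p=\frac{h^r}{h^r+u^r},\quad q=1-p.
\]
This is $1$-Lipschitz in $m$. It is continuous in $h\geq0$, and for $h\notin\{0,|t-m|\}$ its derivative in $h$ is
\[
 p\lambda'+p'(\lambda-y)\in[-up',\ p+hp'],
\]
since $\lambda'\in\{0,1\}$ and $p'=rpq/h\geq0$. Using $u/h=(q/p)^{1/r}$ and the weighted arithmetic--geometric mean inequality,
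\[
 p+hp'=p+rpq,\qquad
 up'=rq\,p^{1-1/r}q^{1/r}\leq q\{(r-1)p+q\}\leq q+rpq.
\]
Both right-hand sides are values of the quadratic $s+rs(1-s)$, whose maximum is $\kappa_r$. This proves the bound.

\medskip\noindent\emph{Optimality.}
Translate so that $0\in T$, and let $D_h=\{(-h,h),(1,3)\}$. Then $W_1(D_h,D_{h'})\leq|h-h'|$. At $t=0$ we have $\lambda=h$, $u=1$, and $y=0$, so $\Phi_r(D_h)(0)$ has derivative exactly $p+rpq$. As $h$ varies, $p$ takes every value in $(0,1)$. The quadratic peaks at $(r+1)/(2r)\in(0,1]$, so the supremum of this derivative is $\kappa_r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inflation}]
Outside an event of probability at most $\alpha_a+\gamma_a$, the band contains $\Phi_r(\widehat D^a)$, and by Theorem~\ref{thm:stability} this curve is within $\kappa_r\varepsilon_a$ of $\phi^a$. For the last claim, take a union bound over the arms.
\end{proof}

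\section{Correspondence with the original statements}
\label{app:scope}

\begin{center}
\begin{tabular}{p{0.27\textwidth}p{0.19\textwidth}p{0.44\textwidth}}
\toprule
In \citet{sd} & Here & What changes\\
\midrule
Theorem 4, Corollary 6 & Theorem~\ref{thm:bands}, Corollary~\ref{cor:targets} & One proof covers both. Lemma~\ref{lem:pointwise} replaces the covering numbers, the localized maximal inequality, and the uniform laws of large numbers.\\[3pt]
Theorems 11 and 12 & Theorem~\ref{thm:stability}, Corollary~\ref{cor:inflation} & One derivative replaces the three-sum decomposition, and the constant becomes optimal.\\[3pt]
Theorem 3, Proposition 5 & Proposition~\ref{prop:calibration} & The standard argument is stated once. Their hypotheses imply ours by Slutsky's lemma.\\[3pt]
Theorem 7 and the estimated-weight bound & Theorem~\ref{thm:conformal} & Both follow from the known argument of \citet{harrison}.\\
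\bottomrule
\end{tabular}
\end{center}

We do not revisit their auxiliary statements on shrinking bands, overlap targets, finite radii, joint scores, and grid interpolation.

\end{document}
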